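# Initialization-free Strongly Convex Optimization at the Centralized Rate over Anonymous Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies how much speed a distributed optimization algorithm must lose if it uses neither global information nor a prescribed initial state. We consider $N$ agents on a fixed connected undirected graph of diameter $D$, with synchronous broadcasts and exact real arithmetic. We construct one deterministic local rule that stores a constant number of vectors and counters and uses no identifiers or network parameters. The costs are smooth and convex, at least one is strongly convex, and $\kappa$ is the ratio of their summed smoothness and strong convexity constants. From every initial state, the number of rounds in which some agent has relative error above $\varepsilon$ is $O(D\sqrt\kappa\log(\kappa/\varepsilon)+D\log N)$. The first term is the cost of Nesterov's method with a central coordinator, and no spectral gap appears. The same construction computes exact averages from every initial state in $O(D\log N)$ rounds. Conversely, in the worst case over networks with $D\le\sqrt N$, deterministic anonymous broadcast algorithms need $\Omega(D\log N)$ rounds for exact averaging and $\Omega(D\log N/\log\log N)$ rounds for constant accuracy.

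**Keywords:** Distributed convex optimization, second-order distributed algorithm, initialization-free algorithm, anonymous network, lower bound.

## 1 Introduction

In distributed optimization, agents minimize a sum of private costs by communicating with their neighbors [1]. Yang and Ni [2] combine the heavy-ball method with proportional-integral gradient tracking, and they argue for three requirements. The algorithm should be exact and benefit from second-order acceleration. It should use no global information, such as the number $N$ of agents. It should also place no condition on the initial state, since such conditions are destroyed when agents join or leave. The last property is also called self-healing [3]. The convergence statements in [2] are asymptotic, and acceleration is illustrated by simulation. This leaves the question of how fast an algorithm meeting these requirements can be.

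Accelerated gossip methods use $O(\sqrt{\kappa\chi}\log(1/\varepsilon))$ communication rounds, where $\kappa$ is a condition number of the costs and $\chi$ is that of the gossip matrix [4–6]. They are tuned with the spectrum of the network. The linear-time consensus protocol in [7] needs $N$ up to a constant factor. Adaptive methods such as [8] reduce the need for tuning but still mix information by gossip. Even perfectly tuned gossip can be slow: on a complete binary tree, $\sqrt\chi$ is at least of order $\sqrt N$, while the diameter $D$ is of order $\log N$.

A coordinator with a spanning tree can execute each step of Nesterov's method in $O(D)$ rounds. For large $\kappa$ and dimension, the resulting rate is optimal among black-box procedures on every graph [4]. With unique identifiers, such a tree can be built from an arbitrary state in $O(D)$ rounds [9]. However, unique identifiers require global coordination or randomness. Identical deterministic agents, like those in the undirected algorithm of [2], cannot in general elect a coordinator [10].

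For such anonymous agents, quantized averaging with bounded memory per link is possible in $O(N^2)$ rounds [11]. Universal self-stabilizing algorithms have time bounds linear in $N$ and exchange descriptions of the network [12, 13]. In port-labelled graphs, unfolded neighborhoods of depth $\Theta(D\log(2N/D))$ are sufficient, and sometimes necessary, to separate distinguishable nodes [14, 15]. These neighborhoods are again large objects. To our knowledge, no deterministic anonymous algorithm with a constant number of registers was known to average in time nearly linear in $D$, even from a prescribed initial state.

We show that the requirements of [2] cost only an additive term. We count communication rounds, because a continuous-time rate can be increased by rescaling the vector field. The contributions, all for fixed connected undirected graphs with synchronous exact communication, are as follows.

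1) We give a deterministic anonymous rule that runs Nesterov's method exactly, from every initial state. It spends $O(D)$ rounds per step and $O(D\log N)$ additional rounds in total (Theorems 1 and 2). Some additional rounds may occur late. An output filter hides them, at an additive cost proportional to the smallest initial clock value.

2) The rule computes the exact average of constant data, permanently and from every initial state, after $O(D\log N)$ rounds (Theorem 3).

3) For deterministic anonymous broadcast algorithms and $D\le\sqrt N$, the term $D\log N$ is necessary in the worst case for exact averaging. It is necessary up to a factor $\log\log N$ for constant accuracy (Theorem 4). Differentiable rules that know only $N$ and the degree need $\Omega(\sqrt N)$ rounds on some graphs of diameter at most three (Theorem 5).

Section 2 states the model. Section 3 presents and analyzes the algorithm. Section 4 proves the lower bounds, Section 5 gives two examples, and Section 6 concludes.

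## 2 Preliminaries and problem formulations

### 2.1 Preliminaries

The graph has $N\ge2$ nodes and diameter $D$. The neighbors of node $i$ form the set $N_i$, and $\operatorname{dist}$ is the graph distance. Vectors are ordered lexicographically, after padding with zeros when necessary. We write $\lceil x\rceil_2$ for the smallest element of $\{1,2,4,\dots\}$ that is at least $x$.

A *pair* $p=(v,h)$ consists of a value $v$ and an integer hop count $h\ge0$. We write $(v,h)\succ(v',h')$ if $v>v'$, or if $v=v'$ and $h<h'$. If each agent $j$ holds a pair $p_j=(v_j,h_j)$, define

$$\operatorname{relay}_i(p)=\max\big(\{p_i\}\cup\{(v_j,h_j+1):j\in N_i\}\big).$$

**Lemma 1.** Suppose that the agents of a nonempty set $A$ hold $(M,0)$ and all others hold smaller values. After $r$ rounds of relaying, agent $i$ holds $(M,\operatorname{dist}(i,A))$ if $\operatorname{dist}(i,A)\le r$, and a smaller value otherwise.

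**Proof.** Use induction on $r$. For $i\notin A$, the smallest distance from a neighbor of $i$ to $A$ is $\operatorname{dist}(i,A)-1$. □

### 2.2 Problem formulation

The agents seek the minimizer $x^*$ of

$$f(x)=\frac1N\sum_{i=1}^Nf_i(x),\qquad x\in\mathbf R^n.\tag{1}$$

**Assumption 1 (Network).** The graph is fixed, connected and undirected. In round $t=0,1,\dots$, each agent broadcasts its state at time $t$, receives the multiset of its neighbors' states, and computes its state at time $t+1$. Arithmetic, comparisons and transmissions are exact.

**Assumption 2 (Costs).** Each $f_i$ is $s_i$-strongly convex and has an $\ell_i$-Lipschitz gradient, where $s_i\ge0$ and $\sum_is_i>0$. Agent $i$ knows $s_i$ and $\ell_i$ and can evaluate $\nabla f_i$.

Let $s$ and $\ell$ be the averages of the $s_i$ and $\ell_i$, and put $\kappa=\ell/s$. The agents are given none of $N,D,s,\ell$. An algorithm is *anonymous* if all agents use the same rule and differ only in their private data and states.

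We treat a more general task. Agent $i$ has a private map $z\mapsto a_i(z)\in\mathbf R^d$, and the network should execute

$$z^{(k+1)}=\Phi\big(z^{(k)},\bar a(z^{(k)})\big),\qquad \bar a=\frac1N\sum_ia_i,\tag{2}$$

for a common map $\Phi$. For problem (1), take $z=(x,y)$ and $a_i(z)=(\nabla f_i(y),s_i,\ell_i)$. Let $\Phi$ be Nesterov's second-order recursion [16]:

$$x^+=y-\frac{\nabla f(y)}{\ell},\qquad y^+=x^++\frac{1-\theta}{1+\theta}(x^+-x),\qquad\theta=\sqrt{s/\ell}.\tag{3}$$

Here $\nabla f(y),s,\ell$ are read from the second argument of $\Phi$. If that argument violates $0<s\le\ell$, let $\Phi$ return $z$.

## 3 Distributed convex optimization over undirected graphs

### 3.1 Algorithm design

The central idea is to replace leader election by halving. Let every agent send one unit of weight, together with its data, to a set $S$ of collectors. If all collectors obtain the same ratio of data to weight, this ratio is the exact average.

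Otherwise, the collectors with the largest ratio and those with the smallest ratio form disjoint sets $A$ and $B$. The agents cannot count these sets, but they can route the total weight $N$ to each of them. The heaviest collectors found in this way number at most $\min(|A|,|B|)\le|S|/2$, and they become the new collectors.

The remaining difficulty is timing. The agents do not know how long to wait for a maximum to spread, and any stored waiting time may be corrupted. The algorithm has three parts, all executed in every round. Right-hand sides use current values unless stated otherwise.

**Timing.** Agent $i$ stores:

- an integer clock $c_i\ge0$;
- a pair $p_i$, called its *tag*, whose value is an integer stamp $\ge0$ followed by a vector in $\mathbf R^{d+1}$;
- an integer distance estimate $\varphi_i\ge0$;
- a pair $q_i$, whose value $R_i\in\{1,2,4,\dots\}$ is its *scale*.

An agent is a *beacon* if its tag has hop count zero. The *blank* values are $p_i=(0,0)$, $\varphi_i=0$ and $q_i=(1,0)$. The agent uses three checks.

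- **C1.** The stamp of $p_i$ is at most $c_i$. Also, either $i$ is a beacon or $p_j\succ p_i$ for some $j\in N_i$.
- **C2.** $\varphi_i\le1+\varphi_j$ for all $j\in N_i$, and $\varphi_i=0$ if $i$ is a beacon.
- **C3.** Either $R_i\le\lceil\varphi_i\rceil_2$ or $q_j\succ q_i$ for some $j\in N_i$.

In these checks and in the rules below, the variables $(p_j,\varphi_j,q_j)$ of a neighbor with $c_j>c_i$ are read as blank. The agent executes the first applicable rule.

- **T1.** If some neighbor has a smaller clock, set $c_i^+=1+\min_{j\in N_i}c_j$ and take the blank values.
- **T2.** If a check fails, set $c_i^+=0$ and take the blank values.
- **T3.** Otherwise, set $c_i^+=c_i+1$ and

$$p_i^+=\begin{cases}((c_i+1,v_i),0),&\text{if $i$ is a beacon and }c_i\equiv R_i+1\pmod{8R_i},\\ \operatorname{relay}_i(p),&\text{otherwise},\end{cases}\tag{4a}$$

$$\varphi_i^+=\begin{cases}0,&\text{if $p_i^+$ has hop count }0,\\1+\min_{j\in N_i}\varphi_j,&\text{otherwise},\end{cases}\tag{4b}$$

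$$q_i^+=\max\{\operatorname{relay}_i(q),(\lceil\varphi_i\rceil_2,0)\}.\tag{4c}$$

The first case of (4a) is called a *launch*. The vector $v_i$ in it belongs to the next part.

**Aggregation.** Agent $i$ stores a pair $u_i=(v_i,h_i)$ with $v_i=(v_i^0,g_i)\in\mathbf R\times\mathbf R^d$. It also stores an integer $e_i\ge1$ and a *load* $w_i=(\omega_i,\eta_i)\in[1,\infty)\times\mathbf R^d$, whose first entry is its *weight*. It updates

$$e_i^+=\max\{1,\ |\{j\in N_i:h_j=h_i-1\}|\},\tag{5a}$$

$$w_i^+=(1,a_i(z_i))+\sum_{j\in N_i:\ h_j=h_i+1}\frac{w_j}{e_j}.\tag{5b}$$

Here $\zeta_i=(k_i,z_i)$ is the agent's *iterate register*, consisting of an integer counter $k_i\ge0$ and an iterate $z_i$.

If $8R_i$ does not divide $c_i$, then $u_i^+=\operatorname{relay}_i(u)$. Otherwise, the agent updates its memory cells $\alpha_i,\gamma_i,\mu_i,\sigma_i$ as in Table 1 and then sets $u_i^+=(\text{offer},0)$. The symbol $\perp$ denotes an empty cell.

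**Table 1** Actions at multiples of $8R_i$

| $c_i\bmod 32R_i$ | Memory update | Offer |
|---|---|---|
| $0$ | None | $2$ if $\zeta_j\ne\zeta_i$ for some $j\in N_i$. Otherwise $1$ if $h_i=0$, and $0$ if $h_i>0$. |
| $8R_i$ | $\alpha_i=v_i^0$. Set $\gamma_i=\eta_i/\omega_i$ if $h_i=0$, else $\perp$. | $(1,-\gamma_i)$, or $0$ if $\gamma_i=\perp$. |
| $16R_i$ | $\mu_i=-g_i$. Set $\sigma_i=(\omega_i,0)$ if $h_i=0$, else $0$. | $(1,\gamma_i)$, or $0$ if $\gamma_i=\perp$. |
| $24R_i$ | None | $\sigma_i$ if $h_i>0$. Otherwise $(1,1)$ if $g_i=\mu_i$, and $(\omega_i,1)$ if $g_i\ne\mu_i$. |

**Iteration.** Agent $i$ *steps* if $c_i\equiv24R_i\pmod{32R_i}$, $\alpha_i<2$, $g_i=\mu_i$, and the following tests hold.

- **V1.** $\zeta_j=\zeta_i$ and $g_j=g_i$ for all $j\in N_i$.
- **V2.** $w_i$ equals the right-hand side of (5b). If $h_i>0$, then $e_i=|\{j\in N_i:h_j=h_i-1\}|$.
- **V3.** If $h_i=0$, then $\eta_i=\omega_ig_i$.

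The register is updated by

$$\zeta_i^+=\begin{cases}(k_i+1,\Phi(z_i,g_i)),&\text{if $i$ steps},\\ \min\{\zeta_j:j\in N_i\cup\{i\}\},&\text{otherwise}.\end{cases}\tag{6}$$

The output is $z_i$. We also define an optional filter with two more registers $\hat\zeta_i$ and $\tilde\zeta_i$. If $c_i$ is a power of two, set $\tilde\zeta_i^+=\min(\hat\zeta_i,\zeta_i)$ and $\hat\zeta_i^+=\zeta_i$. Otherwise, keep $\tilde\zeta_i$ and set $\hat\zeta_i^+=\min(\hat\zeta_i,\zeta_i)$. The *filtered output* is the iterate in $\tilde\zeta_i$.

Every variable may start anywhere in its stated range.

**Remark 1.** The rule is time-invariant. For problem (1), each state consists of $O(n)$ real numbers and a constant number of integers, whatever $N$ and the degrees are. Each agent evaluates one gradient per round. Clocks, stamps and counters grow with time.

**Remark 2.** The clock rule is a form of stabilizing unison [17], and T1–T2 follow the principle of local checking with global reset [18]. Splitting a load among several parents appears in [19]. A halving of class sizes also underlies the bound in [14]. The ingredients added here are selection by received weight, which makes the halving executable with few registers, and the beacons, which keep the waiting time below $O(D)$.

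### 3.2 Convergence analysis

Assumption 1 holds throughout, and the initial state is arbitrary. Put $c_0=\min_ic_i(0)$, and let $T(t)$ be the set of beacons at time $t$.

**Lemma 2.** There is an integer $\delta\in[-1,c_0]$ such that, for all $t\ge D+1$, every agent has clock $t+\delta$ and executes T3. For these times, $T(t)$ is nonempty and nonincreasing, and

$$\varphi_i(t)\le\operatorname{dist}(i,T(t)),\qquad R_i(t)\le\lceil D\rceil_2<2D.\tag{7}$$

**Proof.** Rule T3 never turns a non-beacon into a beacon. It also never decreases $p_i$, $\varphi_i$ or $q_i$. For a launch this follows from C1, and for $\varphi_i$ it follows from C2.

We claim that T2 is not executed after round $0$. Let $t\ge0$, and suppose that no neighbor of $i$ has a smaller clock than $i$ at time $t+1$. We show that $i$ passes its checks at that time. Blank values pass all checks, so we may assume that $i$ executed T3 in round $t$.

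Consider a neighbor $j$. If $c_j(t)>c_i(t)$, then $j$ executed T1 and is blank at time $t+1$, exactly as $i$ read it. If $c_j(t)=c_i(t)$, then $j$ executed T3, because T1 or T2 would leave it with a smaller clock than $i$. In both cases $c_j(t+1)=c_i(t+1)$, and the new $p_j,\varphi_j,q_j$ are at least the values that $i$ read.

All stamps read by $i$ were at most $c_i(t)$, so its new stamp is at most its new clock. If its new tag has positive hop count, it is either its old tag or a neighbor's tag with one more hop. In either case some neighbor has a larger tag. This proves C1. Check C2 follows from (4b) and the monotonicity of the $\varphi_j$. Finally, the new $q_i$ is the old $q_i$, a neighbor's pair with one more hop, or $(\lceil\varphi_i(t)\rceil_2,0)$. Each satisfies C3 by monotonicity. The claim follows.

For $t\ge1$, each clock therefore becomes one plus the minimum clock in its closed neighborhood. From time $D+1$, all clocks equal $t+\delta$ with $\delta=\min_ic_i(1)-1\in[-1,c_0]$, and only T3 is executed. By C1, an agent with the largest tag is a beacon. Applying C2 along a shortest path gives the first bound in (7). Applying C3 to an agent with the largest $q_i$ gives the second. □

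For $t\ge D+1$, the function $R(t)=\max_iR_i(t)$ is nondecreasing and takes at most $J=1+\lceil\log_2D\rceil$ values. Call a time $t\ge2D+1$ *steady* if $R(t-D)=R(t+D+1)$. The steady times with $R(t)=R$ form an interval $I_R$, possibly empty.

**Lemma 3.** At most $(2D+1)J$ times are not steady. If $t\in I_R$, then $R_i(t)=R$ and $\operatorname{dist}(i,T(t))\le R$ for all $i$.

**Proof.** The first $2D+1$ times are excluded by definition. Each of the at most $J-1$ increases of $R(\cdot)$ excludes at most $2D+1$ more.

For $t\in I_R$, relaying gives $R_i(t)\ge R(t-D)=R$. Since $T(\cdot)$ is nonincreasing, (4b) and induction on $r$ give

$$\varphi_i(t+r)\ge\min\{r,\operatorname{dist}(i,T(t))\}.$$

Taking $r=D$ and using (4c), we obtain $R=R(t+D+1)\ge\operatorname{dist}(i,T(t))$. □

A *slot* is an interval $[t,t+8R]\subseteq I_R$ whose initial clock is divisible by $8R$. Its *winners* are the agents that make the largest offer in round $t$. A *cycle* consists of four consecutive slots and starts at a clock divisible by $32R$.

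The scale $R$ may be much smaller than $D$. The next lemma shows that a slot is nevertheless long enough.

**Lemma 4.** Consider a slot with winners $A$ and largest offer $M$.

1) Every agent is within distance $2R$ of $A$. At the end of the slot, $u_i=(M,\operatorname{dist}(i,A))$ for all $i$. At that time every beacon is within distance $R$ of $A$ and holds the largest tag.

2) If the inputs $a_i(z_i)$ are constant during the slot, then V2 holds at all agents at its end. The final loads depend only on the graph, $A$ and the inputs.

Moreover, at any time at which V2 holds at all agents,

$$\sum_{i:\ h_i=0}w_i=\Big(N,\ \sum_ia_i(z_i)\Big).\tag{8}$$

**Proof.** Measure time from the start of the slot. By Lemma 1, at time $R+1$ exactly the agents within distance $R$ of $A$ have $v_i=M$. Let $T'$ be the set of beacons among them. It is nonempty by Lemma 3. All beacons launch in this round with the same new stamp, so at time $R+2$ the largest tag is held exactly by $T'$. There is no further launch in the slot.

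Suppose that some agent is farther than $R$ from $T'$. Then some agent $i$ has distance exactly $R+1$ from $T'$. Every agent within distance $R$ of $i$ has distance between $1$ and $2R+1$ from $T'$. By Lemma 1, all of them have tags with positive hop count at time $3R+3\le8R$. Thus no beacon is within distance $R$ of $i$, contrary to Lemma 3.

Every agent is therefore within distance $R$ of $T'$, and within distance $2R$ of $A$. Lemma 1 now gives 1), and shows that the $h_i$ are final from time $2R+1$.

The $e_i$ are final from time $2R+2$. By downward induction on $h$, the loads at distance $h$ from $A$ are final from time $4R+2-h\le8R$, and they are determined by (5b). This proves 2).

For (8), sum the load equations in V2 over all agents. A load $w_j$ with $h_j>0$ occurs on the right-hand side exactly $e_j$ times, each with coefficient $1/e_j$. These terms cancel the corresponding terms on the left. □

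**Lemma 5.** Suppose that all registers $\zeta_i$ agree at the start of a cycle, and let $S$ be the winners of its first slot. One of the following holds.

1) *Success:* all agents step at the end of the third slot, and the winners of the fourth slot are $S$.

2) *Failure:* no agent steps in the cycle, and the fourth slot has at most $|S|/2$ winners.

The conclusion that all agents step or none does requires only the first three slots.

**Proof.** The registers are constant during the first three slots, so Lemma 4 applies to each. After the first slot, $\gamma_i\ne\perp$ exactly for $i\in S$. Let $B$ and $A$ be the subsets of $S$ on which $\gamma_i$ is smallest and largest. They are the winners of the second and third slots, respectively. At the end of the third slot, every agent has $\alpha_i<2$, $\mu_i=\min_S\gamma$ and $g_i=\max_S\gamma$.

If $\gamma$ is constant on $S$, then $A=B=S$. The third slot ends with the same loads as the first, so V1–V3 hold and all agents step. In the fourth slot, the agents of $S$ offer $(1,1)$ and the others offer $0$.

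Otherwise $g_i\ne\mu_i$, no agent steps, and $A\cap B=\emptyset$. In the fourth slot, the agents of $B$ offer their second-slot weights followed by $0$. The agents of $A$ offer their third-slot weights followed by $1$. All others offer $0$.

By (8), the offered weights sum to $N$ on each of $A$ and $B$. The largest weight $W$ is thus at least $N/\min(|A|,|B|)$. The winners all have weight $W$ and all belong to the same one of the two sets. Hence their number is at most

$$N/W\le\min(|A|,|B|)\le|S|/2.\qquad\square$$

Outside steady intervals, an agent may step with a wrong average. Such steps do not affect the smallest register $\zeta(t)=\min_i\zeta_i(t)$.

**Lemma 6.** Let $t\ge0$ and $\zeta(t)=(k,z)$. If all agents step in round $t$, they all obtain $(k+1,\Phi(z,\bar a(z)))$. Otherwise, $\zeta(t+1)=\zeta(t)$. Furthermore, every agent holds $\zeta(t)$ at some time in $[t,t+D]$.

**Proof.** If all agents step, V1 and connectivity show that they have the same register and the same $g$. By V3 and (8), $g=\bar a(z)$.

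Rule (6) never produces a register smaller than the current minimum. If the registers disagree, some agent not holding $\zeta(t)$ has a neighbor holding it. This agent fails V1 and adopts $\zeta(t)$. If they agree and some agent does not step, that agent keeps $\zeta(t)$. This proves the second assertion.

For the same reason, if an agent holds $\zeta(t)$ at a time $t'\ge t$, each neighbor holds it at time $t'$ or $t'+1$. Following a shortest path proves the last assertion. □

Let $z^{(k)}$ be the solution of (2) that starts from the iterate in $\zeta(0)$. By Lemma 6, the iterate in $\zeta(t)$ is $z^{(\nu(t))}$, where $\nu(t)$ counts the rounds before $t$ in which all agents step. Define

$$\mathcal B(K)=D\,(64K+132\log_2N+392).\tag{9}$$

**Theorem 1.** Under Assumption 1, the following hold for every initial state and every integer $K\ge0$.

1) At all but at most $\mathcal B(K)$ times, all agents output the same $z^{(k)}$ with $k\ge K$.

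2) At every time $t\ge4\mathcal B(K)+3c_0$, all agents have the same filtered output $z^{(k)}$ with $k\ge K$.

**Proof.** Fix $R$. If the registers disagree at the start of a cycle, then some agent offers $2$. By Lemma 4, all agents store $\alpha_i=2$, and none steps in that cycle. After $D$ rounds without steps, (6) makes the registers agree.

Let $t_R$ be the first time in $I_R$ at which the clock is divisible by $32R$ and the registers agree. The preceding observation shows that at most $D+64R$ times of $I_R$ precede $t_R$. If there is no such time, then $|I_R|\le D+64R$.

By Lemmas 5 and 6, the registers agree at all times of $I_R$ from $t_R$ onward. The winners of each fourth slot are then the winners of the next first slot. Winner sets are nonempty, so at most $\log_2N$ of these cycles fail.

Call $t$ *bad* if the registers disagree or $\nu(t)<K$. The bad times in $I_R\cap[t_R,\infty)$ form an initial segment. Cover it by consecutive blocks of $32R$ times. Each block except the last begins a complete cycle that ends at a bad time. Over all $R$, at most $K$ of these cycles succeed, since each success increases $\nu$. Using Lemma 3 and $R<2D$, the number of bad times is at most

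$$(2D+1)J+\sum_R\big[D+64R+32R(1+\log_2N)\big]+64DK.\tag{10}$$

The sum has at most $J\le2+\log_2N$ terms, and $\sum_RR<4D$. Hence (10) is at most $\mathcal B(K)$, which proves 1). Since $\nu$ is nondecreasing, we also have $\nu(t)\ge K$ for all $t\ge\mathcal B(K)$.

For 2), let $2^j$ be the largest power of two smaller than the clock $t+\delta$. Put $t'=2^{j-1}-\delta$. Then

$$t'\ge\frac{t+\delta}4-\delta\ge\mathcal B(K)\ge D+1,\qquad 2^{j-1}=t'+\delta\ge D.$$

By construction, $\tilde\zeta_i(t)$ is the minimum of $\zeta_i$ over $[t',t'+2^{j-1}]$. By Lemma 6, this minimum is $\zeta(t')$, and $\nu(t')\ge K$. □

**Theorem 2.** Under Assumptions 1 and 2, run the algorithm with the map (3) from any initial state. Let $\Delta$ be the largest initial value of $\|x_i-x^*\|$ and $\|y_i-x^*\|$. For $0<\varepsilon\le1$, put $K=\lceil\sqrt\kappa\ln(10\kappa/\varepsilon^2)\rceil$. Then

$$\big|\{t\ge0:\ \max_i\|x_i(t)-x^*\|>\varepsilon\Delta\}\big|\le D\,(64K+132\log_2N+392).$$

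In particular, $x_i(t)\to x^*$ for all $i$. The filtered estimates have error at most $\varepsilon\Delta$ at every time $t\ge4\mathcal B(K)+3c_0$.

**Proof.** We recall the standard potential argument for (3), since the initial pair is arbitrary. Translate so that $x^*=0$ and $f(x^*)=0$. Put

$$\psi=y+\frac{y-x}\theta,\qquad V=f(x)+\frac s2\|\psi\|^2,\qquad g=\nabla f(y).$$

Then $\psi^+=(1-\theta)\psi+\theta y-(\theta/s)g$. Smoothness, strong convexity and convexity of the squared norm give

$$\begin{aligned}
f(x^+)&\le f(y)-\frac{\|g\|^2}{2\ell},\\
f(y)&\le(1-\theta)\big[f(x)+g^{\mathrm T}(y-x)\big]+\theta\Big[g^{\mathrm T}y-\frac s2\|y\|^2\Big],\\
\frac s2\|\psi^+\|^2&\le(1-\theta)\frac s2\|\psi\|^2+\theta\frac s2\|y\|^2-\theta g^{\mathrm T}\big[(1-\theta)\psi+\theta y\big]+\frac{\|g\|^2}{2\ell}.
\end{aligned}$$

Add these inequalities. Since $y-x=\theta(\psi-y)$, the terms containing $g$ cancel, and $V^+\le(1-\theta)V$.

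Initially $\|\psi\|\le3\sqrt\kappa\,\Delta$, so $V\le5\ell\Delta^2$. Therefore

$$\|x^{(k)}-x^*\|^2\le10\kappa\Delta^2e^{-k/\sqrt\kappa}\le\varepsilon^2\Delta^2\qquad(k\ge K).$$

Theorem 1 completes the proof. □

**Remark 3.** For large $\kappa$ and unrestricted dimension, the construction in [4] gives, on every graph, costs for which black-box procedures need $\Omega(D\sqrt\kappa\log(1/\varepsilon))$ rounds. These are procedures whose vectors lie in the span of locally computed and received vectors. Thus, for $\varepsilon\le1/\kappa$, the leading term of Theorem 2 cannot be improved in that class, even with a coordinator.

**Remark 4.** The exceptional times in Theorem 2 need not come first, because the costs may reveal an asymmetry only near the optimum. The filter removes this effect. Its extra term $3c_0$ vanishes if at least one clock starts at zero, for example that of a newly joined agent.

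For constant data, no filter is needed.

**Theorem 3.** Under Assumption 1, let the $a_i$ be constant vectors and let $\Phi(z,g)=g$. From every initial state, $z_i(t)=\bar a$ for all $i$ and all $t\ge D(132\log_2N+392)$.

**Proof.** Let $t^*$ be the end of the earliest successful cycle contained in some $I_R\cap[t_R,\infty)$. The count leading to (10), with no successful cycles to include, shows that $t^*$ exists and $t^*\le\mathcal B(0)$.

All four slots of this cycle have the same winner set $S$. At time $t^*$, the registers agree and contain $\bar a$, and all scales equal $R$. Every agent is within distance $R$ of a beacon. Every beacon is within distance $R$ of $S$ and holds the largest tag.

We show by induction on time that no beacon is lost afterwards. As long as none has been lost, (7) gives $\varphi_i\le R$, so all scales remain $R$. Every agent is within distance $2R$ of $S$ and the data are constant. By Lemma 1 and the load argument in Lemma 4, each period of $8R$ rounds therefore repeats the offers, final pairs $u_i$ and final loads of the period one cycle earlier.

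At each launch, all beacons have already received the largest offer, so they launch the same tag. No beacon ever sees a larger tag, and none is lost. All later cycles thus succeed with $g=\bar a$. □

## 4 Lower bounds for anonymous algorithms

In this section $f_i(x)=\frac12(x-a_i)^2$ with scalar data $a_i$. Thus $\kappa=1$ and $x^*=\bar a$. Algorithms may use a common prescribed initial state and time-varying rules.

**Theorem 4.** Let $m\ge2$ be an integer, $K\ge4$ an even integer and $\lambda\ge1$ an odd integer. Put $\rho=(m-1)/(m+1)$. There are two networks with data in $\{-1,1\}$, diameter at most $5\lambda$, and the same number $N\le1000\lambda m^{15K}$ of agents, with the following property.

For every deterministic anonymous algorithm under Assumption 1 and every $t\le(K-2)\lambda$, some agent in one of the two networks has error at least $\rho^K$ at time $t$. This holds even with unlimited memory and message size and with knowledge of $N$ and $\lambda$.

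**Proof.** We first treat $\lambda=1$. Fix $c\in\{-1,1\}$. Give each sequence $\xi_0,\dots,\xi_{K-1}\in\{-1,1\}$, extended by $\xi_K=c$, the weight

$$W_c(\xi)=m^{|\{0\le r<K:\ \xi_r=\xi_{r+1}\}|}.$$

The total weight is $Z=(m+1)^K$. Under the distribution $P_c=W_c/Z$, the products $\xi_r\xi_{r+1}$ are independent with mean $\rho$. Hence $\mathbf E\,\xi_r=c\rho^{K-r}$.

An *even type* $U$ assigns signs to the even sites below $K$, and an *odd type* $U'$ assigns signs to the odd sites. Let $Z_c(U)$ and $Z_c(U')$ be their marginal weights.

Given one type, the signs of the other are independent. The conditional law of site $r$ depends only on the adjacent sites. Its probabilities belong to

$$\Big\{\frac12,\ \frac1{m^2+1},\ \frac{m^2}{m^2+1},\ \frac1{m+1},\ \frac m{m+1}\Big\}.$$

With $Q=[2(m+1)(m^2+1)]^{K/2}$, both $QP_c(U'\mid U)$ and $QP_c(U\mid U')$ are therefore positive integers.

*The graphs.* Put $b=6ZQ$ and $M=36ZQ^2$. For each type $U$ of either parity, create a class of $MZ_c(U)$ agents. Class sizes are even and lie between $M$ and $MZ=b^2$.

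Join every even class $U$ to every odd class $U'$ by a simple bipartite graph with degrees $QP_c(U'\mid U)$ and $QP_c(U\mid U')$. Both sides prescribe $MQW_c(U,U')$ edges, and the degrees are at most $Q\le M$. Such a graph is obtained by assigning consecutive blocks of one class, cyclically, to the agents of the other.

Within each class, place a circulant graph of degree $4b+1$. Its generators include half the class size and the nonzero residues among $\pm1,\dots,\pm b$ and $\pm b,\pm2b,\dots,\pm b^2$. Add opposite pairs until the degree is reached, which is possible since $M\ge4b+2$. Every residue has the form $j_1b+j_2$ with $0\le j_1,j_2<b$, so this circulant has diameter at most two.

The resulting graph $H_c$ has $2MZ$ agents and is regular of degree $Q+4b+1$. Every class can be reached from any agent in at most two steps. Thus $H_c$ has diameter at most four.

Give even-type agents the datum $\xi_0$ and odd-type agents the datum $\xi_1$. The average is

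$$\bar a=c\,\frac{\rho^K+\rho^{K-1}}2.\tag{11}$$

*Indistinguishability.* Call two agents, in the same or different graphs, *$r$-similar* if their types have the same parity and agree at all sites up to $r$. Agents that are $1$-similar have the same datum.

Let $r\le K-2$. Consider an agent's neighbors of the opposite parity with prescribed signs up to site $r$. Their number is $Q$ times the product of the conditional probabilities at those sites. It depends only on the agent's type up to site $r+1$, and not on $c$. The other $4b+1$ neighbors have the agent's own type. Consequently, the neighbors of two $(r+1)$-similar agents can be matched in $r$-similar pairs.

By induction, $(r+1)$-similar agents have the same state history through time $r$, for $0\le r\le K-2$. Agents of the same type in $H_1$ and $H_{-1}$ thus have the same output through time $K-2$. By (11), one of them has error at least $\rho^K$.

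*General $\lambda$.* Replace each edge by a path of length $\lambda$, and give each new agent the datum of the nearer endpoint. Regularity preserves (11). The diameter is at most $5\lambda$.

Information needs $\lambda$ rounds to cross a path. The history of an original agent through time $(r+1)\lambda$ is therefore determined by its datum and the multiset of data and histories, through time $r\lambda$, of its original neighbors. The same induction now holds with time $r\lambda$ in place of $r$.

Finally, $Z\le m^{2K}$ and $Q\le m^{3K}$ give

$$N\le MZ(Q+4b+1)\lambda\le936Z^3Q^3\lambda\le1000\lambda m^{15K}.\qquad\square$$

**Remark 5.** Consider all networks with at most $N$ agents and diameter at most $D$, where $D\ge5$ and $N/D$ is large. Taking $m=2$ shows that exact averaging needs $\Omega(D\log(N/D))$ rounds. Hence Theorem 3 is optimal up to a constant when $D\le\sqrt N$.

Taking $m=K$ gives $\rho^K\ge1/9$, so even accuracy $1/10$ needs

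$$\Omega\Big(D\,\frac{\log(N/D)}{\log\log(N/D)}\Big)$$

rounds. One of the two networks is inaccurate at half or more of the times $t\le(K-2)\lambda$. These bounds therefore also apply to the number of inaccurate rounds, as counted in Theorem 2.

Our algorithm uses comparisons. The next result shows that some nondifferentiable operation is necessary.

**Theorem 5.** Let $N=8m$ with $m\ge1$. Consider a deterministic anonymous algorithm for $3m$-regular graphs on $N$ nodes, with finite-dimensional states and differentiable update and output maps. Suppose that, at a given time $t$,

$$\max_i|x_i(t)-\bar a|\le\tfrac13\max_i|a_i|$$

for all data and all such graphs of diameter at most three. Then $t\ge\sqrt{N/48}$.

**Proof.** At $a=0$, all agents follow the same trajectory on all these graphs. The update is symmetric in the neighbors, so its partial derivatives with respect to their states coincide along this trajectory. By the chain rule, the Jacobian of $a\mapsto x(t)$ at zero is $P(A)$, where $A$ is the adjacency matrix. The polynomial $P$ has degree at most $t$ and does not depend on the graph.

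For $1\le j\le m$, take two $(3m-j)$-regular circulant graphs on $4m$ nodes and join them by a $j$-regular bipartite graph. Each half has degree at least $2m$ and hence diameter at most two. The whole graph has diameter at most three.

The all-ones vector has eigenvalue $3m$. The vector equal to $1$ on one half and $-1$ on the other has eigenvalue $3m-2j$. Apply the hypothesis to multiples of these vectors tending to zero. The polynomial $p(j)=P(3m-2j)$ then satisfies

$$|p(0)-1|\le\tfrac13,\qquad|p(j)|\le\tfrac13\quad(1\le j\le m).$$

We use the Ehlich–Zeller and Rivlin–Cheney bound, as stated in [20]. If $b_1\le p(j)\le b_2$ for $j=0,\dots,m$ and $|p'|\ge\beta$ somewhere on $[0,m]$, then $\deg p\ge\sqrt{\beta m/(\beta+b_2-b_1)}$. Here we may take $\beta=1/3$ and $b_2-b_1=5/3$. Thus $t\ge\sqrt{m/6}=\sqrt{N/48}$. □

## 5 Examples

We first consider a ring of six agents with data $(3,0,0,3,0,0)$. Rotation by three positions preserves the data, so no leader can be elected from identical initial states.

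Suppose that a cycle starts with equal registers and with every agent as a collector. The ratios equal the data, so $A=\{1,4\}$ and $B=\{2,3,5,6\}$. Routing to $A$ gives each of its members weight $3$, and routing to $B$ gives each weight $3/2$. The new collectors are agents $1$ and $4$. In the next cycle both obtain the load $(3,3)$, and all agents accept the exact average $1$. The symmetry is never broken.

Next, consider a complete binary tree, for which $D<2\log_2N$. Let $W$ be any symmetric positive semidefinite gossip matrix supported on the tree, with kernel spanned by the all-ones vector. Let $x$ equal $0$ at the root and $\pm1$ on its two subtrees. Then $x$ has zero sum, $\|x\|^2=N-1$, and $x^{\mathrm T}Wx$ equals the root's diagonal entry of $W$. Therefore

$$\chi=\lambda_N(W)/\lambda_2(W)\ge N-1.$$

The network factor in the accelerated gossip bounds of [4–6] is at least $\sqrt{N-1}$ for every choice of weights. In Theorem 2 it is $O(\log N)$, with an additive term $O(\log^2N)$.

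## 6 Conclusion and future work

On fixed connected undirected networks with synchronous exact communication, identical deterministic agents can attain the centralized accelerated rate without global information or initialization. Measured by the number of inaccurate rounds, the extra cost is $O(D\log N)$. For $D\le\sqrt N$, this term is optimal in the worst case for exact averaging, and within a factor $\log\log N$ of optimal for constant accuracy.

The analysis uses exact equality tests and unbounded counters, and it does not cover noise, asynchrony or continually changing graphs. These are natural subjects for future work. An extension to general directed graphs needs additional information, such as out-degrees or identifiers, since deterministic anonymous broadcast averaging is otherwise impossible [21].
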